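\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\vf}{{\mathbf f}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\Rsc}{R_{\rm sc}}
\newcommand{\Rsub}{R_{\rm sub}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\begin{document}
\title{Scalability and Erasure Robust Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

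\begin{abstract}
When some coefficients of a frame expansion are lost, the signal must be recovered from the
surviving vectors, and the usual measure of robustness is their worst case condition number.
Wang proved that for Gaussian frames this number is bounded independently of the dimension.
A receiver, however, is free to discard or to rescale the vectors that survive, and we ask how
much of the damage can be undone in this way. We find the optimal worst case condition number,
in every dimension and at every erasure rate, in terms of Student's $t$ distribution. Gaussian
frames of bounded redundancy come arbitrarily close to it. There is a sharp threshold. At any
erasure rate below $31.73\%$, and whichever vectors are erased, the survivors of a sufficiently
redundant Gaussian frame in $\R^n$ contain an almost tight frame, and with $O(n^2)$ vectors they
can be rescaled to an exactly tight one. In high dimension no frame achieves this at a higher
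rate, and no frame of bounded redundancy remains exactly scalable at any positive rate. For
complex frames the threshold is $1/e$.
\end{abstract}
\maketitle

\section{Introduction}

Vectors $\vf_1,\dots,\vf_N$ that span $\R^n$ form a {\em frame}, which we write as the $n\times N$
matrix $F=[\vf_1,\dots,\vf_N]$. We always assume that $n\ge2$ and that no $\vf_j$ is zero. If
$\sigma_1\ge\dots\ge\sigma_n$ denote singular values then
$$
   \sigma_n^2(F)\|\vv\|^2\le\sum_{j=1}^N|\inner{\vv,\vf_j}|^2\le\sigma_1^2(F)\|\vv\|^2 .
$$
The {\em condition number} is $\cond(F)=\sigma_1(F)/\sigma_n(F)$, taken to be infinite for a matrix
of rank less than $n$. The frame is {\em tight} when $\cond(F)=1$. In that case $\vv$ is a fixed
multiple of $\sum_j\inner{\vv,\vf_j}\vf_j$, and reconstruction needs no matrix inversion.

Suppose that an adversary erases $q$ of the coefficients $\inner{\vv,\vf_j}$. The receiver is left
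with the submatrix $F_S$ whose columns are indexed by some set $S$ of size $K=N-q$, and the
customary measure of robustness is
$$
   R(F,q)=\max_{|S|=N-q}\cond(F_S).
$$
Early work on erasures dealt mostly with small $q$, see \cite{GKK,CK,HP}. Fickus and Mixon
\cite{FM} let $q$ be proportional to $N$, and called frames with bounded $R(F,q)$
{\em numerically erasure-robust frames (NERFs)}. They showed that Gaussian frames tolerate almost
15\% erasures, and that $R(F,q)$ must grow in high dimension as $q/N\to1$. Wang \cite{Wang} proved
that for Gaussian frames $R(F,q)$ is bounded in terms of $N/n$ and $\delta$ whenever
$K\ge(1+\delta)n$. Han and Xu \cite{HX} studied how nearly an erased Gaussian matrix preserves
norms. More recently the worst case smallest singular value has been analyzed sharply for random
frames with $K$ close to $n$ \cite{Shm,WHY}, and for unit norm frames of large redundancy
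\cite{CS}.

These results concern $F_S$ as the adversary leaves it. But the receiver knows $S$ and need not use
$F_S$ as it stands. Deleting columns does not necessarily worsen a condition number, as is noted
in \cite{FM}, so the receiver might answer erasures with further erasures. More generally it might
rescale the surviving vectors. We therefore define
\begin{align*}
   \Rsub(F,q)&=\max_{|S|=N-q}\ \min_{T\subseteq S}\ \cond(F_T),\\
   \Rsc(F,q)&=\max_{|S|=N-q}\ \inf_{D\ {\rm diagonal}}\cond(F_SD).
\end{align*}
Clearly $1\le\Rsc\le\Rsub\le R$. Frames that can be rescaled to tight frames are called
{\em scalable}. They were introduced by Kutyniok, Okoudjou, Philipp and Tuley \cite{KOPT}. The
probability that a random frame is scalable was estimated in \cite{CKOPW}, and scalings that
minimize the condition number were studied in \cite{CC}. To our knowledge the effect of
adversarial erasures on scalability has not been examined. How small can $\Rsub$ and $\Rsc$ be?
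In particular, can tightness be restored after a fixed proportion of the frame is erased?

The answer involves Student's distribution. For independent standard normal variables
$g_1,\dots,g_n$ and $t\ge0$ let
$$
   P_n(t)=\Prob\Bigl(g_1^2\le t^2\,\frac{g_2^2+\dots+g_n^2}{n-1}\Bigr),\qquad
   P_\infty(t)=\Prob(|g_1|\le t).
$$
For $2\le n\le\infty$ and $0<p<1$ set
\begin{equation}\label{gamma}
   \gamma_n(p)=\max\Bigl\{1,\ \frac1{P_n^{-1}(p)}\Bigr\},\qquad s_n=1-P_n(1).
\end{equation}
By a {\em Gaussian frame} we mean $F=\frac1{\sqrt n}A$, where the $n\times N$ matrix $A$ has
independent standard normal entries. Numbers such as $pN$ and $sN$ are assumed to be integers when
they count columns.

\begin{theo}\label{main}
Let $0<p<1$ and $K=pN$. Every $n\times N$ frame satisfies
\begin{equation}\label{lower}
   \Rsc(F,N-K)\ge\gamma_n(p).
\end{equation}
Conversely, for any $\ep>0$ there are $\lambda_0,\tau_0>0$, depending only on $p$ and $\ep$, such
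that a Gaussian frame with $N\ge\lambda_0n$ satisfies
\begin{equation}\label{upper}
   \Rsc(F,N-K)\le\Rsub(F,N-K)\le(1+\ep)\gamma_n(p)
\end{equation}
with probability at least $1-3e^{-\tau_0N}$.
\end{theo}

Thus $\gamma_n(p)$ is exactly the infimum of both quantities over all frames in $\R^n$. It equals
$1$ if and only if the erasure rate $1-p$ is at most $s_n$. The numbers $s_n$ converge from above to
$$
   s_\infty=\Prob(|g_1|>1)=0.3173\ldots
$$
Below this rate the receiver can undo almost all of the harm done to the condition number. Above
it no frame of high dimension allows this, however many vectors it has. Our second theorem
describes how many vectors are needed below the threshold.

\begin{theo}\label{size}
Let $0<s<s_\infty$.
\begin{itemize}
\item[(i)] There are $c,C>0$ depending only on $s$ such that a Gaussian frame satisfies
$$
   \Rsub(F,sN)\le1+C\sqrt{n/N}\ \mbox{ if }N\ge Cn,\qquad
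   \Rsc(F,sN)=1\ \mbox{ if }N\ge Cn^2,
$$
each with probability at least $1-3e^{-cN}$. In the second case every $F_S$ with $|S|=(1-s)N$ is
scalable.
\item[(ii)] Let $1<\alpha<1/(1-s)$. There is $c>0$ depending only on $s$ and $\alpha$ such that
every $n\times N$ frame with $N\le cn^\alpha$ satisfies
\begin{equation}\label{alpha}
   \Rsc(F,sN)\ge1+c\,(n/N)^{1/\alpha}.
\end{equation}
For Gaussian frames the same is true with $\alpha=2$, with probability at least $0.99$.
\end{itemize}
\end{theo}

Both orders of magnitude in (i) are therefore correct for Gaussian frames. For arbitrary frames,
(ii) shows that exact scalability after erasures forces the redundancy to grow like a power of
$n$. We do not know whether $\alpha=2$ is admissible for all frames.

The upper bounds depend on the fact that the adversary can do essentially no better than to keep
the vectors closest to a hyperplane. This is the content of the following estimate.

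\begin{theo}\label{form}
Let $\vg$ be a standard normal vector in $\R^n$ and let $H\ne0$ be a real symmetric matrix. Let $a$
and $-b$ be the sums of its positive and of its negative eigenvalues. If $b\le a$ then
\begin{equation}\label{formineq}
   \Prob(\vg^*H\vg\le0)\le P_n\bigl(\sqrt{b/a}\bigr).
\end{equation}
\end{theo}

Sharp estimates of this kind for positive definite forms are due to Sz\'ekely and Bakirov
\cite{SB}. For indefinite forms, bounds with weaker constants on the probability of exceeding the
mean can be found in \cite{HLNZ,Ver}. We prove Theorem~\ref{form} in Section 2. In Section 3 we
combine it with duality, a rank reduction and a theorem of Kadison--Singer type to obtain the upper
bounds. Section 4 contains the lower bounds, the complex case and two examples.

\section{Sign of a Gaussian Quadratic Form: Sharp Estimate}

Write $\Gamma(\nu)$ for the gamma distribution with shape $\nu$ and scale $1$. Its characteristic
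function is $(1-\ii u)^{-\nu}$, and $g_1^2/2$ has distribution $\Gamma(\frac12)$. Our plan is to
shift weight from one eigenvalue of $H$ to another, and to read off the effect from the position
of a mode. This method comes from \cite{BDHP,SB,RS}, where the weights are nonnegative.

We use Yamazato's theorem \cite{Yam} that every self-decomposable distribution on $\R$ is unimodal.
Gamma distributions are self-decomposable, and the class is closed under convolution and under
multiplication by real scalars.

\begin{lem}\label{mode}
Let $Z=\sum_j\beta_j\zeta_j$ be a finite sum, where the $\beta_j$ are nonzero reals and the
$\zeta_j\sim\Gamma(\nu_j)$ are independent, with $\sum_j\nu_j>2$. Then $Z$ has a $C^1$ density $h$,
and $h'(x)\ge0$ for all $x\le\E Z-\max_j\beta_j$.
\end{lem}
\begin{proof}
The characteristic function of $Z$ is $O(|u|^{-\sum\nu_j})$, so $h\in C^1$. By unimodality $h$ has
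a global maximum at a point $x_0$ and is nondecreasing on $(-\infty,x_0]$. Let $h_j$ be the density
of $Z+\beta_j\eta$, where $\eta\sim\Gamma(1)$ is independent of $Z$. Then
$h_j(x)=\E h(x-\beta_j\eta)\le h(x_0)$. Comparing Fourier transforms we find
\begin{equation}\label{ident}
   xh(x)=\sum_j\nu_j\beta_jh_j(x),\qquad \beta_jh_j'(x)=h(x)-h_j(x).
\end{equation}
Put $d_j=\nu_j(h(x_0)-h_j(x_0))\ge0$. Differentiate the first identity at $x_0$. By the second
identity and $h'(x_0)=0$ this gives $h(x_0)=\sum_jd_j$. Since $\E Z=\sum_j\nu_j\beta_j$, the first
identity also gives
$$
   (\E Z-x_0)\,h(x_0)=\sum_j\beta_jd_j\le h(x_0)\max_j\beta_j .
$$
Hence $x_0\ge\E Z-\max_j\beta_j$.
\end{proof}

\begin{lem}\label{merge}
Let $\xi_1,\dots,\xi_n\sim\Gamma(\nu)$ be independent, where $\nu\in\{\frac12,1\}$. Suppose that
$c_1=\max_jc_j$, $c_2>0$ and $\sum_jc_j\ge0$. Then $\Prob(\sum_jc_j\xi_j\le0)$ does not decrease
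when $(c_1,c_2)$ is replaced by $(c_1+c_2,0)$.
\end{lem}
\begin{proof}
For $0\le\tau<c_2$ put $x=c_1+\tau$ and $y=c_2-\tau$, and let
$$
   X_\tau=x\xi_1+y\xi_2+\sum_{j>2}c_j\xi_j,\qquad Z_\tau=X_\tau+x\eta_1+y\eta_2,
$$
where $\eta_1,\eta_2\sim\Gamma(1)$ are further independent variables. Let $\varphi_\tau$ and
$\psi_\tau$ be the characteristic functions of $X_\tau$ and $Z_\tau$, and let $h_\tau$ be the
density of $Z_\tau$. We have
$$
   \frac{\partial\varphi_\tau}{\partial\tau}(u)
   =\ii\nu u\Bigl(\frac1{1-\ii xu}-\frac1{1-\ii yu}\Bigr)\varphi_\tau(u)
   =-\nu(x-y)u^2\psi_\tau(u).
$$
Since $\psi_\tau(u)=O(|u|^{-3})$ locally uniformly in $\tau$, we may differentiate the inversion
formula
$\Prob(X_\tau\le0)=\frac12-\frac1\pi\int_0^\infty u^{-1}\,{\rm Im}\,\varphi_\tau(u)\,du$ under the
integral sign. The result is
$$
   \frac{d}{d\tau}\Prob(X_\tau\le0)=\frac{\nu(x-y)}\pi\int_0^\infty u\,{\rm Im}\,\psi_\tau(u)\,du
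   =\nu(x-y)\,h_\tau'(0).
$$
The largest coefficient in $Z_\tau$ is $x$, and $\E Z_\tau-x=\nu\sum_jc_j+y>0$. Thus
$h_\tau'(0)\ge0$ by Lemma~\ref{mode}, and the derivative is nonnegative. It remains to let
$\tau\to c_2$, noting that the limit of $X_\tau$ has no atom at $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{form}]
By rotation invariance the probability in (\ref{formineq}) is $\Prob(\sum_jc_j\xi_j\le0)$, where the
$c_j$ are the eigenvalues of $H$ and $\xi_j\sim\Gamma(\frac12)$. Since $\sum_jc_j=a-b\ge0$,
Lemma~\ref{merge} lets us merge the positive eigenvalues one at a time into the largest. The
probability is therefore at most
\begin{equation}\label{concave}
   \Prob\Bigl(a\xi_1\le\sum_{j=2}^nb_j\xi_j\Bigr)=\E\,G\Bigl(\frac1a\sum_{j=2}^nb_j\xi_j\Bigr)
\end{equation}
for some $b_j\ge0$ with sum $b$, where $G$ is the distribution function of $\xi_1$. The density of
$\xi_1$ is decreasing, so $G$ is concave on $[0,\infty)$. Hence (\ref{concave}) is a concave
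symmetric function of $(b_2,\dots,b_n)$. It is largest when all $b_j$ equal $b/(n-1)$, and there its
value is $P_n(\sqrt{b/a})$.
\end{proof}

\noindent{\bf Remark.} We shall need two properties of $\gamma_n$ that are uniform in $n$:
\begin{equation}\label{regular}
   \gamma_n(p)\le\gamma_\infty(p),\qquad
   \gamma_n(\vartheta p)\le\vartheta^{-2}\gamma_n(p)\quad(0<\vartheta\le1).
\end{equation}
The first holds because $P_n\le P_\infty$, by the concavity of $G$ and Jensen's inequality. For the
second, $P_n'(t)$ is proportional to $(1+\frac{t^2}{n-1})^{-n/2}$, which decreases by a factor of at
most $2$ on $[0,1]$. Hence $tP_n'(t)\ge\frac12P_n(t)$ there, and so
$P_n(\vartheta^2t)\le\vartheta P_n(t)$ for $0<t\le1$. Now take $t=1/\gamma_n(p)$, for which
$P_n(t)\le p$.

\medskip
Everything in this section has a complex counterpart. We normalize a complex standard normal
variable $g$ by $\E|g|^2=1$, so that $|g|^2\sim\Gamma(1)$.

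\begin{theo}\label{cform}
The estimates {\rm(\ref{formineq})} and {\rm(\ref{regular})} hold for Hermitian $H$ and a standard
normal vector $\vg$ in $\C^n$, provided that we set
\begin{equation}\label{cP}
   P_n(t)=1-\Bigl(1+\frac{t^2}{n-1}\Bigr)^{-(n-1)},\qquad P_\infty(t)=1-e^{-t^2}.
\end{equation}
\end{theo}
\begin{proof}
Repeat the proof of Theorem~\ref{form} with $\nu=1$. The function $G(x)=1-e^{-x}$ is concave, and
with equal $b_j$ the expectation (\ref{concave}) is $P_n(\sqrt{b/a})$ as given in (\ref{cP}). The
derivative of $P_n$ with respect to $t^2$ decreases by a factor of at most $4$ on $[0,1]$. So again
$tP_n'(t)\ge\frac12P_n(t)$ there, and the Remark applies.
\end{proof}

When $a=b$ the complex estimate is Gr\"unbaum's inequality \cite{Gru} for a simplex.

\section{Random Frames as Scalable NERFs}

We first turn the rescaling problem into a counting problem. For a symmetric matrix $H$ let
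$H=H_+-H_-$ be its decomposition into positive and negative parts. For $r\ge1$ put
\begin{equation}\label{Delta}
   \Delta_r(H)=\tr H_+-r\tr H_-=\min\{\tr(HM):\ I\preceq M\preceq rI\}.
\end{equation}
Let $\cH_r=\{H:\Delta_r(H)>0\}$, and define
$$
   J(H)=\{j:\ \vf_j^*H\vf_j\le0\},\qquad m_r(F)=\max_{H\in\cH_r}|J(H)|.
$$
The next lemma is a quantitative form of the characterization of scalable frames by separating
quadrics in \cite{KOPT}.

\begin{lem}\label{dual}
Let $r\ge1$ and $S\subseteq\{1,\dots,N\}$.
\begin{itemize}
\item[(a)] If $S\subseteq J(H)$ for some $H\in\cH_r$, then $\cond(F_SD)>\sqrt r$ for every diagonal
matrix $D$.
\item[(b)] If $|S|>m_r(F)$, then there are weights $w_j\ge0$ such that
\begin{equation}\label{weights}
   I\preceq\sum_{j\in S}w_j\vf_j\vf_j^*\preceq rI
\end{equation}
and $w_j\|\vf_j\|^2\le rn/(|S|-m_r(F))$ for all $j\in S$.
\end{itemize}
\end{lem}
\begin{proof}
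(a) Otherwise some positive multiple $M$ of $F_SD^2F_S^*$ satisfies $I\preceq M\preceq rI$. Then
$0<\Delta_r(H)\le\tr(HM)\le0$, which is absurd.

(b) We may assume $\|\vf_j\|=1$. Let $W=rn/(|S|-m_r(F))$. If the claim fails, the compact convex sets
$\{\sum_{j\in S}w_j\vf_j\vf_j^*:0\le w_j\le W\}$ and $\{M:I\preceq M\preceq rI\}$ are disjoint.
Separating them, we obtain a symmetric $H$ with
\begin{equation}\label{sep}
   W\sum_{j\in S}\max\{\vf_j^*H\vf_j,0\}<\Delta_r(H).
\end{equation}
Let $0<c<\Delta_r(H)/(rn)$. Then $H-cI\in\cH_r$ by (\ref{Delta}), so at least $|S|-m_r(F)$ indices
$j\in S$ have $\vf_j^*H\vf_j>c$. The left side of (\ref{sep}) is thus at least $rnc$. Letting $c$
increase to $\Delta_r(H)/(rn)$ contradicts (\ref{sep}).
\end{proof}

The family $\cH_r$ has about $n^2/2$ parameters, too many to be controlled directly with $O(n)$
random vectors. We reduce their number by Gaussian sampling, a device familiar from rank reduction
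in semidefinite programming \cite{SYZ}. Let $m_{r,k}(F)$ be the maximum of $|J(H)|$ over those
$H\in\cH_r$ that have the form $XX^*-YY^*$ with $n\times k$ matrices $X$ and $Y$. Note that
$m_{r,n}=m_r$.

\begin{lem}\label{rank}
For every frame $F$ and all $r\ge1$, $k\ge1$ and $0<\ep\le1$,
$$
   m_{r,k}(F)\ge\bigl(1-4e^{-k\ep^2/72}\bigr)\,m_{(1+\ep)^2r}(F).
$$
\end{lem}
\begin{proof}
Let $\theta=\ep/(2+\ep)$, so that $\theta\ge\ep/3$ and $\frac{1+\theta}{1-\theta}=1+\ep$. Fix
$H\in\cH_{(1+\ep)^2r}$. Take independent centered normal vectors $\vx_1,\dots,\vx_k$ with covariance
$H_+$ and $\vy_1,\dots,\vy_k$ with covariance $H_-$. Set
$$
   B_+=\frac1k\sum_l\vx_l\vx_l^*,\qquad B_-=\frac1k\sum_l\vy_l\vy_l^*,\qquad
   \widehat H=B_+-(1+\ep)B_-.
$$
For $j\in J(H)$ consider the four inequalities
\begin{gather*}
   \vf_j^*B_+\vf_j\le(1+\theta)\vf_j^*H_+\vf_j,\qquad
   \vf_j^*B_-\vf_j\ge(1-\theta)\vf_j^*H_-\vf_j,\\
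   \tr B_+\ge(1-\theta)\tr H_+,\qquad \tr B_-\le(1+\theta)\tr H_- .
\end{gather*}
Each left side equals its mean times a convex combination of $\chi_k^2/k$ variables. By Jensen's
inequality the moment generating function of such a combination is at most that of $\chi_k^2/k$.
The Chernoff bound therefore shows that each inequality fails with probability at most
$e^{-k\theta^2/8}\le e^{-k\ep^2/72}$. The first two inequalities imply $j\in J(\widehat H)$. The
last two, together with (\ref{Delta}), imply
$$
   \Delta_r(\widehat H)\ge\tr B_+-r(1+\ep)\tr B_-\ge(1-\theta)\Delta_{(1+\ep)^2r}(H)>0.
$$
Hence the expectation of $|J(\widehat H)|\,{\mathbf 1}_{\{\widehat H\in\cH_r\}}$ is at least
$(1-4e^{-k\ep^2/72})|J(H)|$. This random variable never exceeds $m_{r,k}(F)$.
\end{proof}

The next lemma uses the double sampling argument of Vapnik and Chervonenkis \cite{VC}. It also uses
Warren's bound \cite{War}, in the form given in \cite{Alon}: for $m\ge d$, any $m$ real polynomials
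of degree at most $2$ in $d$ variables take at most $(16em/d)^d$ sign patterns in $\{-,0,+\}^m$.

\begin{lem}\label{count}
Let $0<p_0<1$ and $0<\delta\le1$. Suppose that the columns of $F$ are independent and identically
distributed, and that $\Prob(\vf_1^*H\vf_1\le0)\le p_0$ for all $H\in\cH_r$. If
\begin{equation}\label{Nbig}
   \delta^2p_0N\ge256\,kn\,\ln\frac{2^{12}}{\delta^2p_0},
\end{equation}
then $m_{r,k}(F)<(1+\delta)p_0N$ with probability at least $1-2e^{-\delta^2p_0N/64}$.
\end{lem}
\begin{proof}
Put $\mu=p_0N$ and $d=2kn$. By (\ref{Nbig}) we have $\delta^2\mu\ge8$ and $N\ge d$. Let $F'$ be an
independent copy of $F$. For $H=XX^*-YY^*\in\cH_r$ let $z$ and $z'$ be the values of $|J(H)|$ for
$F$ and $F'$.

Suppose that $F$ admits such an $H$ with $z\ge(1+\delta)\mu$. For this $H$, Chebyshev's inequality
gives $z'\le(1+\delta/2)\mu$ with conditional probability at least $\frac12$. The ratio
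$(z-z')/\sqrt{z+z'}$ increases in $z$ and decreases in $z'$, so in that case
\begin{equation}\label{swap}
   z-z'\ge\tfrac14\delta\sqrt\mu\,\sqrt{z+z'}>0.
\end{equation}
Thus the failure probability is at most twice the probability that (\ref{swap}) holds for some $H$.

Now exchange $\vf_j$ and $\vf_j'$ with probability $\frac12$, independently for each $j$. This
preserves the joint distribution and each sum $z+z'$. Condition on the $2N$ vectors. For fixed $H$,
Hoeffding's inequality bounds the probability of (\ref{swap}) by $e^{-\delta^2\mu/32}$. The event
depends on $H$ only through the signs of $2N$ quadratic polynomials in the $d$ entries of $X$ and
$Y$. Hence the failure probability is at most
$$
   2(32eN/d)^d\,e^{-\delta^2\mu/32}.
$$
Let $\kappa=\delta^2p_0/64$ and $x=N/d$. Condition (\ref{Nbig}) says that
$\kappa x\ge2\ln(64/\kappa)$, and therefore $\ln(32ex)\le\kappa x/2+\ln(64/\kappa)\le\kappa x$.
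So $(32eN/d)^d\le e^{\kappa N}$, which proves the lemma.
\end{proof}

We can now state the upper bound for $\Rsc$ in explicit form.

\begin{theo}\label{explicit}
Let $F$ be a Gaussian frame, and let $0<p_0<1$, $0<\delta\le1$ and $0\le\ep\le1$. Put
$$
   r=(1+\ep)^2\gamma_n(p_0)^2,\qquad
   k=\min\bigl\{n,\ \lceil72\,\ep^{-2}\ln(16/\delta)\rceil\bigr\},
$$
with $k=n$ when $\ep=0$, and assume {\rm(\ref{Nbig})}. Then with probability at least
$1-2e^{-\delta^2p_0N/64}$, every $S$ with $|S|\ge(1+3\delta)p_0N$ carries weights satisfying
{\rm(\ref{weights})} and
\begin{equation}\label{wbound}
   0\le w_j\|\vf_j\|^2\le W:=\frac{rn}{\delta p_0N}.
\end{equation}
\end{theo}
\begin{proof}
Let $r_0=\gamma_n(p_0)^2$. Every $H\in\cH_{r_0}$ has $\tr H_-/\tr H_+<1/r_0\le1$. By
Theorem~\ref{form},
$$
   \Prob(\vf_1^*H\vf_1\le0)\le P_n(1/\gamma_n(p_0))\le p_0.
$$
Lemma~\ref{count} gives $m_{r_0,k}(F)\le(1+\delta)p_0N$ with the stated probability. If $k=n$ then
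$m_r\le m_{r_0}=m_{r_0,k}$. If $k<n$ then $m_r\le m_{r_0,k}/(1-\delta/4)$ by Lemma~\ref{rank}. In
both cases $m_r(F)\le(1+2\delta)p_0N$, and Lemma~\ref{dual}(b) supplies the weights.
\end{proof}

Because the weights are small, they can be rounded to the indicator of a subset. This use of the
Marcus--Spielman--Srivastava theorem \cite{MSS} goes back to Akemann and Weaver \cite{AW}. We need
the following result of Kyng, Luh and Song \cite{KLS}. For any vectors $\vu_j\in\C^n$ and numbers
$\pi_j\in[0,1]$, finitely many, there is a set of indices $T$ with
\begin{equation}\label{KLS}
   \Bigl\|\sum_{j\in T}\vu_j\vu_j^*-\sum_j\pi_j\vu_j\vu_j^*\Bigr\|
   \le4\,\Bigl\|\sum_j\pi_j(1-\pi_j)\|\vu_j\|^2\vu_j\vu_j^*\Bigr\|^{1/2}.
\end{equation}

\begin{coro}\label{subset}
Under the hypotheses of Theorem~\ref{explicit}, suppose that $(1+4\delta)p_0N\le K\le N$ and that
$\omega:=32(\delta p_0)^{-3/2}\sqrt{rn/N}<1$. Then with probability at least
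$1-3e^{-\delta^2p_0N/64}$,
$$
   \Rsub(F,N-K)^2\le r\,\frac{1+\omega}{1-\omega}.
$$
\end{coro}
\begin{proof}
Let $L=8/(\delta p_0)$, and call $j$ regular if $L^{-1}\le\|\vf_j\|^2\le L$. The variable
$\|\vf_j\|^2$ is distributed as $\chi_n^2/n$. It exceeds $L$ with probability at most $1/L$, and it
is below $1/L$ with probability at most $(e/L)^{n/2}\le e/L$. So each index is irregular with
probability at most $\delta p_0/2$. By the Chernoff bound there are at most $\delta p_0N$ irregular
indices, except with probability $e^{-\delta p_0N/6}$. Assume this together with the conclusion of
Theorem~\ref{explicit}.

Let $|S|=K$. The set $S'$ of its regular elements has size at least $(1+3\delta)p_0N$, so it
carries weights satisfying (\ref{weights}) and (\ref{wbound}). For $j\in S'$ put
$$
   \pi_j=\frac{w_j}{WL}\in[0,1],\qquad M=\sum_{j\in S'}\pi_j\vf_j\vf_j^*,\qquad
   \vu_j=M^{-1/2}\vf_j .
$$
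Then $I\preceq WL\,M\preceq rI$, so $\|\vu_j\|^2\le WL^2$. Moreover $\sum_j\pi_j\vu_j\vu_j^*=I$.
The right side of (\ref{KLS}) is thus at most $4L\sqrt W=\omega$. We obtain $T\subseteq S'$ with
$(1-\omega)M\preceq F_TF_T^*\preceq(1+\omega)M$, and the claim follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
Choose $0<\delta<1$ so small that
$$
   (1+\delta)(1+4\delta)^2\sqrt{\frac{1+\delta}{1-\delta}}\le1+\ep,
$$
and let $p_0=p/(1+4\delta)$. Apply Corollary~\ref{subset} with $\delta$ in place of $\ep$. Then $k$
and $r\le4\gamma_\infty(p_0)^2$ are bounded independently of $n$. Hence (\ref{Nbig}) and
$\omega\le\delta$ both hold once $N/n$ exceeds a constant depending on $p$ and $\ep$. Since
$\gamma_n(p_0)\le(1+4\delta)^2\gamma_n(p)$ by (\ref{regular}), we obtain (\ref{upper}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{size}(i)]
Let $p_0=1-s_\infty$, so that $\gamma_n(p_0)=1$ by (\ref{regular}). Define $\delta\in(0,1)$ by
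$(1+4\delta)p_0=1-s$. Take $\ep=C_1\sqrt{n/N}$, which is at most $1$ when $N\ge C_1^2n$. Then
$kn\le73C_1^{-2}N\ln(16/\delta)$, so (\ref{Nbig}) holds if $C_1$ is large in terms of $s$. Also
$\omega=O(\sqrt{n/N})$, and Corollary~\ref{subset} gives the first claim. For the second take
$\ep=0$ in Theorem~\ref{explicit}. Then $k=n$ and $r=1$.
\end{proof}

\noindent{\bf Remark.} For a given $S$, finding weights as in Theorem~\ref{explicit} is a
semidefinite feasibility problem. When $r=1$ they give the formula
$\vv=\sum_{j\in S}w_j\inner{\vv,\vf_j}\vf_j$. Rescaling does not make reconstruction less sensitive
to noise than least squares, but by (\ref{wbound}) it costs little. Indeed, if the columns are
normalized to unit length, an error of norm $1$ in the coefficients changes the reconstruction by
at most $\sqrt W$. For fixed $\delta$ and $p_0$ this is of order $\sqrt{n/N}$, as for a unit norm
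tight frame with no erasures.

\section{Limits for Arbitrary Frames}

Since $\Rsc$ does not depend on the lengths of the columns, we take $\|\vf_j\|=1$ in the proofs of
the lower bounds. The first one averages over a random direction. Fickus and Mixon
\cite[Theorem 11]{FM} argued in this way with two polar caps, and we use a band around the equator.

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
We may assume that $t=P_n^{-1}(p)<1$. For a unit vector $\vv$ let
$$
   H_\vv=\vv\vv^*-\frac{t^2}{n-1}(I-\vv\vv^*).
$$
Then $H_\vv\in\cH_r$ for all $1\le r<t^{-2}$. If $\vv$ is uniformly distributed on the sphere, each
index $j$ lies in $J(H_\vv)$ with probability $P_n(t)=p$. So $|J(H_\vv)|\ge pN=K$ for some $\vv$.
Lemma~\ref{dual}(a), applied to $K$ of these indices, gives $\Rsc(F,N-K)\ge1/t$.
\end{proof}

To prove Theorem~\ref{size}(ii) we look for a form of trace zero that is strictly negative on most
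of the frame. Write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Frobenius norm.

\begin{lem}\label{margin}
Let $\tr H=0$ and $\theta>0$. Suppose that $\vf_j^*H\vf_j>-\theta$ for at most $q<N$ indices $j$.
Then $\Rsc(F,q)^2\ge1+2\theta n/\|H\|_1$.
\end{lem}
\begin{proof}
Choose $S$ of size $N-q$ avoiding these indices, and suppose that
$M=\sum_{j\in S}w_j\vf_j\vf_j^*$ satisfies (\ref{weights}) with $w_j\ge0$. Then
$\sum_jw_j=\tr M\ge n$, and
$$
   -\tfrac12(r-1)\|H\|_1=\Delta_r(H)\le\tr(HM)\le-\theta n. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{size}(ii)]
Let $U_i=\vf_i\vf_i^*-\frac1nI$. These matrices have trace zero, with $\|U_i\|_2\le1$ and
$\|U_i\|_1\le2$. The numbers
$$
   b_{ij}=\vf_j^*U_i\vf_j=\inner{\vf_i,\vf_j}^2-\tfrac1n
$$
satisfy $b_{ij}\ge-\frac1n$ and $b_{jj}\ge\frac12$. We know nothing more about them, so we combine
the $U_i$ with random coefficients whose distribution keeps its shape under positive linear
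combinations.

Note that $1<\alpha<2$. For $|\beta|\le1$ let $Z_\beta$ be the stable variable with
$$
   \E e^{\ii uZ_\beta}
   =\exp\bigl(-|u|^\alpha\bigl(1-\ii\beta\tan(\pi\alpha/2)\sgn u\bigr)\bigr).
$$
We use the following facts from \cite{Zol}: $Z_1$ has a density and mean zero,
$\Prob(|Z_1|>x)\le C_\alpha x^{-\alpha}$, and $\Prob(Z_1>0)=1-1/\alpha$. By assumption
$1-1/\alpha<s$. Fix $s'$ strictly between these two numbers. Since $Z_\beta\to Z_1$ in distribution
as $\beta\to1$, there are $\theta,c_0>0$, depending only on $s$ and $\alpha$, such that
\begin{equation}\label{skew}
   \Prob(Z_\beta>-2\theta)\le s'\qquad\mbox{whenever }\beta\ge1-8c_0 .
\end{equation}

Let $H=\sum_i\xi_iU_i$, where the $\xi_i$ are independent copies of $Z_1$. Then
$\vf_j^*H\vf_j=\sum_ib_{ij}\xi_i$ is distributed as $a_jZ_{\beta_j}$, where
$$
   a_j=\Bigl(\sum_i|b_{ij}|^\alpha\Bigr)^{1/\alpha}\ge\frac12,\qquad
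   \beta_j=1-\frac2{a_j^\alpha}\sum_{i:\,b_{ij}<0}|b_{ij}|^\alpha\ge1-\frac{8N}{n^\alpha}.
$$
If $N\le c_0n^\alpha$, then (\ref{skew}) gives $\Prob(\vf_j^*H\vf_j>-\theta)\le s'$ for every $j$. By
Markov's inequality, with probability at least $1-s'/s$ there are at most $sN$ such indices.

It remains to bound $\|H\|_1$. Let $\ell=(N/n)^{1/\alpha}\ge1$. Write $\xi_i=\xi_i'+\xi_i''$, where
$\xi_i'$ is $\xi_i{\mathbf 1}_{\{|\xi_i|\le\ell\}}$ minus its mean. The tail bound gives
$\E(\xi_i')^2\le C\ell^{2-\alpha}$ and $\E|\xi_i''|\le C\ell^{1-\alpha}$. For the first part we use
independence and $\|\cdot\|_1\le\sqrt n\,\|\cdot\|_2$, and for the second the triangle inequality.
This yields
$$
   \E\|H\|_1\le\sqrt{CnN\ell^{2-\alpha}}+2CN\ell^{1-\alpha}=C'n\ell,
$$
where $C$ and $C'$ depend only on $\alpha$. By Markov's inequality again, some outcome has at most
$sN$ exceptional indices and $\|H\|_1\le2C'n\ell/(1-s'/s)$. Lemma~\ref{margin} now gives
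(\ref{alpha}).

Finally let the $\vf_j$ be the normalized columns of a Gaussian frame, and take $H=-\sum_iU_i$.
Given $\vf_j$, the variables $b_{ij}$ with $i\ne j$ are independent and centered, with variance
$\frac3{n(n+2)}-\frac1{n^2}\le\frac2{n^2}$. Chebyshev's inequality gives
$\Prob(\vf_j^*H\vf_j>-\frac14)\le32N/n^2$. The $U_i$ are independent and centered, so
$\E\|H\|_1\le\sqrt{nN}$. Hence if $N\le sn^2/6400$, then with probability at least $0.99$ there are
at most $sN$ exceptional indices and $\|H\|_1\le200\sqrt{nN}$. Lemma~\ref{margin} gives
(\ref{alpha}) with $\alpha=2$.
\end{proof}

Complex frames tolerate somewhat more erasures.

\begin{theo}\label{complex}
Theorem~\ref{main} and Theorem~\ref{size}{\rm(i)} hold for frames in $\C^n$, with $\gamma_n$ and
$s_n$ defined by {\rm(\ref{gamma})} and {\rm(\ref{cP})}. In particular the thresholds are
$s_n=(1-1/n)^{n-1}$ and $s_\infty=1/e$.
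\end{theo}
\begin{proof}
Use Hermitian matrices and complex normal vectors throughout, and replace Theorem~\ref{form} by
Theorem~\ref{cform}. In Lemma~\ref{rank} and Corollary~\ref{subset} each $\chi^2$ variable has twice
as many degrees of freedom, so the tail bounds remain valid. In Lemma~\ref{count} the number of real
parameters becomes $d=4kn$, which doubles the right side of (\ref{Nbig}). In the proof of
(\ref{lower}) take $\vv$ uniform on the complex sphere. Nothing else changes.
\end{proof}

We close with some numerical values for real frames.

\medskip
\noindent{\bf Example 1.} In the plane $P_2(t)=\frac2\pi\arctan t$, so
$\gamma_2(p)=\max\{1,\cot(\pi p/2)\}$ and $s_2=\frac12$. In $\R^3$ the threshold is
$s_3=1-1/\sqrt3\approx0.423$. Further values are $s_4\approx0.391$, $s_5\approx0.374$ and
$s_{10}\approx0.343$. Theorem~\ref{explicit} with $\ep=0$ and $p_0=1-s_n$ shows that at any erasure
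rate below $s_n$ a large enough Gaussian frame in $\R^n$ remains scalable with high probability.
By (\ref{lower}), no frame in $\R^n$ remains scalable at a rate above $s_n$.

\medskip
\noindent{\bf Example 2.} To see what the receiver gains, let $F$ be a Gaussian frame and let $S$
index the $pN$ columns whose first coordinates are smallest in absolute value. Compare the norms
of the first two rows of $F_S$. By the law of large numbers, $R(F,N-pN)\ge\rho(p)-o(1)$ in
probability as $N\to\infty$, where
$$
   \rho(p)^{-2}=\E\bigl(g_1^2\ \big|\ |g_1|\le P_\infty^{-1}(p)\bigr).
$$
No amount of redundancy removes this loss. On the other hand, Theorem~\ref{main} shows that $\Rsub$
and $\Rsc$ converge in probability to $\gamma_\infty(p)$ when $n$ and $N/n$ tend to infinity.

\medskip
\begin{center}
\begin{tabular}{l|ccccc}
erasure rate $1-p$ & 10\% & 30\% & 50\% & 90\% & 99\%\\ \hline
lower bound $\rho(p)$ for $R$ & 1.27 & 1.80 & 2.65 & 13.8 & 138\\
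limit $\gamma_\infty(p)$ of $\Rsub$ and $\Rsc$ & 1 & 1 & 1.48 & 7.96 & 79.8
\end{tabular}
\end{center}
\medskip

\noindent
For instance, with high probability every half of a sufficiently redundant Gaussian frame contains
a frame of condition number less than $1.49$. In high dimension no frame has this property with
$1.48$ in place of $1.49$.

\begin{thebibliography}{99}

\bibitem{AW} C. Akemann and N. Weaver, A Lyapunov-type theorem from Kadison--Singer,
{\em Bull. London Math. Soc.} 46 (2014), 517--524.

\bibitem{Alon} N. Alon, Tools from higher algebra, in {\em Handbook of Combinatorics},
Elsevier, 1995, 1749--1783.

\bibitem{BDHP} M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman, Inequalities for linear
combinations of gamma random variables, {\em Canad. J. Statist.} 15 (1987), 387--395.

\bibitem{CC} P. G. Casazza and X. Chen, Frame scalings: a condition number approach,
arXiv:1510.01653.

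\bibitem{CK} P. G. Casazza and J. Kova\v{c}evi\'c, Equal-norm tight frames with erasures,
{\em Adv. Comput. Math.} 18 (2003), 387--430.

\bibitem{CKOPW} X. Chen, G. Kutyniok, K. A. Okoudjou, F. Philipp and R. Wang, Measures of
scalability, arXiv:1406.2137.

\bibitem{CS} M. J. Colbrook and G. Stepaniants, Numerical linear algebra, explained: twenty problem
resolutions, arXiv:2611.40370.

\bibitem{FM} M. Fickus and D. G. Mixon, Numerically erasure-robust frames,
{\em Linear Algebra Appl.} 437 (2012), 1394--1407.

\bibitem{GKK} V. K. Goyal, J. Kova\v{c}evi\'c and J. A. Kelner, Quantized frame expansions with
erasures, {\em Appl. Comput. Harmon. Anal.} 10 (2001), 203--233.

\bibitem{Gru} B. Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes,
{\em Pacific J. Math.} 10 (1960), 1257--1261.

\bibitem{HX} B. Han and Z. Xu, Robustness properties of dimensionality reduction with Gaussian
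random matrices, {\em Sci. China Math.} 60 (2017), 1753--1778.

\bibitem{HLNZ} S. He, Z.-Q. Luo, J. Nie and S. Zhang, Semidefinite relaxation bounds for indefinite
homogeneous quadratic optimization, {\em SIAM J. Optim.} 19 (2008), 503--523.

\bibitem{HP} R. B. Holmes and V. I. Paulsen, Optimal frames for erasures,
{\em Linear Algebra Appl.} 377 (2004), 31--51.

\bibitem{KOPT} G. Kutyniok, K. A. Okoudjou, F. Philipp and E. K. Tuley, Scalable frames,
{\em Linear Algebra Appl.} 438 (2013), 2225--2238.

\bibitem{KLS} R. Kyng, K. Luh and Z. Song, Four deviations suffice for rank 1 matrices,
{\em Adv. Math.} 375 (2020), 107366.

\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: mixed
characteristic polynomials and the Kadison--Singer problem, {\em Ann. of Math.} 182 (2015),
327--350.

\bibitem{RS} F. Roosta-Khorasani and G. J. Sz\'ekely, Schur properties of convolutions of gamma
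random variables, arXiv:1601.04731.

\bibitem{Shm} Y. Shmalo, Extreme least singular values of Gaussian row submatrices and a phase
retrieval stability problem, arXiv:2607.06249.

\bibitem{SYZ} A. M.-C. So, Y. Ye and J. Zhang, A unified theorem on SDP rank reduction,
{\em Math. Oper. Res.} 33 (2008), 910--920.

\bibitem{SB} G. J. Sz\'ekely and N. K. Bakirov, Extremal probabilities for Gaussian quadratic forms,
{\em Probab. Theory Related Fields} 126 (2003), 184--202.

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative
frequencies of events to their probabilities, {\em Theory Probab. Appl.} 16 (1971), 264--280.

\bibitem{Ver} M. Veraar, A note on optimal probability lower bounds for centered random variables,
arXiv:0803.0727.

\bibitem{Wang} Y. Wang, Random matrices and erasure robust frames, arXiv:1403.5969.

\bibitem{War} H. E. Warren, Lower bounds for approximation by nonlinear manifolds,
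{\em Trans. Amer. Math. Soc.} 133 (1968), 167--178.

\bibitem{WHY} S. Wen, C. E. H\"aggblom and X. Yang, Universality of smallest singular values of
random row submatrices and phase retrieval problems, arXiv:2611.06736.

\bibitem{Yam} M. Yamazato, Unimodality of infinitely divisible distribution functions of class $L$,
{\em Ann. Probab.} 6 (1978), 523--531.

\bibitem{Zol} V. M. Zolotarev, {\em One-dimensional Stable Distributions}, Amer. Math. Soc., 1986.

\end{thebibliography}
\end{document}
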